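# A Short Proof That Softmax Anchor Divergences Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns why a random sample of anchors determines a stable geometry on contrastive representations. Kannan, Park, and Veitch proved that the KL divergence between softmax distributions over i.i.d. anchors converges to a Bregman divergence, almost surely and uniformly over pairs of embeddings. We give a short, self-contained proof of their theorem under the same hypotheses. The key idea is to put the empirical and population softmax means over a common denominator. The numerator is then a power series whose coefficients are sample averages, and each average has mean zero by antisymmetry. The ordinary strong law of large numbers finishes the proof, with no nets, convex analysis, or uniform laws. The same calculation gives an $N^{-1/2}$ error bound that is independent of the dimension.

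## 1 Introduction

Contrastive models such as CLIP [Rad+21] turn an image into a softmax distribution over any list of text anchors. The KL divergence between two such distributions measures how the images differ in the respects that the anchors describe [UGA23]. For this measure to be meaningful, it should settle down as more anchors are drawn. Kannan, Park, and Veitch [KPV26] prove that it does, and they identify the limit as a Bregman divergence determined by the anchor distribution.

For a fixed pair of images, convergence follows directly from the law of large numbers. The difficulty is to handle all pairs at once. The proof in [KPV26] uses Lipschitz estimates and a finite net for the softmax normalizer, and then again for its gradient. It next carries these two uniform limits through a logarithm and a quotient.

The contribution of this note is a proof that replaces these steps with one explicit inequality. Informally, we bound the worst-case error by a weighted sum of norms of mean-zero sample averages. The image embeddings do not appear in these averages, so uniformity needs no separate argument.

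The argument has three steps:

1. First, the Bregman divergence is linear in its generator. It therefore suffices to control one quantity, the difference between the empirical and population softmax means.
2. Next, over a common denominator, this difference is the integral of an antisymmetric function of two anchors.
3. Finally, expanding the exponential separates the embedding from the anchors, and antisymmetry makes every coefficient mean zero.

## 2 Convergence of Anchor Divergences

We use the setting of [KPV26]. Fix a temperature $\tau>0$ and anchors $\Gamma_N=(\gamma_1,\dots,\gamma_N)$ on the unit sphere $\mathbb S^{d-1}$, counted with multiplicity. An embedding $\lambda$ gives the $i$th anchor probability $\mathbb P_{\Gamma_N}(i\mid\lambda)\propto\exp(\lambda^\top\gamma_i/\tau)$. The *softmax anchor divergence* is

$$
d_{\mathrm{SM},\Gamma_N}(\lambda_1\|\lambda_2):=\mathrm{KL}\big(\mathbb P_{\Gamma_N}(\cdot\mid\lambda_1)\,\|\,\mathbb P_{\Gamma_N}(\cdot\mid\lambda_2)\big).
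$$

Its limit is described by two familiar objects.

**Definition 1.** A differentiable function $f:\mathbb R^d\to\mathbb R$ generates the *Bregman divergence*

$$
B_f(\eta_2\|\eta_1):=f(\eta_2)-f(\eta_1)-\nabla f(\eta_1)^\top(\eta_2-\eta_1).
$$

We use this formula whether or not $f$ is convex. In particular, the anchor distribution below may be degenerate.

**Definition 2.** The *cumulant generating function* of a distribution $p$ on $\mathbb S^{d-1}$ is

$$
\kappa_p(\eta):=\log\int e^{\eta^\top x}\,p(dx).
$$

The following is the main theorem of [KPV26].

**Theorem 3** (Sampled anchors recover the population geometry). *Let $q$ be any distribution on $\mathbb S^{d-1}$, and let $\gamma_1,\gamma_2,\dots$ be i.i.d. with law $q$. With probability one,*

$$
\Delta_N:=\sup_{\lambda_1,\lambda_2\in\mathbb S^{d-1}}\left|d_{\mathrm{SM},\Gamma_N}(\lambda_1\|\lambda_2)-B_{\kappa_q}\Big(\frac{\lambda_2}{\tau}\Big\|\frac{\lambda_1}{\tau}\Big)\right|\longrightarrow0\quad\text{as }N\to\infty.
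$$

The complete proof is in Appendix A. Its central point is that, for the empirical anchor distribution $q_N$, the difference $\nabla\kappa_{q_N}(\eta)-\nabla\kappa_q(\eta)$ is a fraction with numerator

$$
\iint(x-y)\,e^{\eta^\top(x+y)}\,q_N(dx)\,q(dy).
$$

Exchanging $x$ and $y$ changes the sign of the integrand, so each Taylor coefficient in $\eta$ has expectation zero. The denominator needs only a trivial lower bound, and we never have to show that it converges.

## 3 An Error Bound for Finite Anchor Sets

The proof bounds $\Delta_N$ explicitly for every $N$. Replacing the strong law by a variance calculation therefore gives a rate.

**Corollary 4** (The error bound is dimension-free). *In the setting of Theorem 3, for every $N\ge1$,*

$$
\mathbb E\,\Delta_N\le\frac{8\,e^{4/\tau}}{\tau\sqrt N}.
$$

The calculation is in Appendix B. The constant is exponential in $1/\tau$, so the bound is not numerically useful at small temperatures.

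## 4 Discussion and Related Work

**Relation to the original proof.** The only earlier proof we know of Theorem 3 as stated is in [KPV26, Appendix A]. Both proofs begin with the classical identity between KL and Bregman divergences in an exponential family [Ban+05], which we rederive in one line. The original proof then establishes four intermediate uniform limits: for the normalizer, its logarithm, and the gradient of each. Ours needs only one, for $\nabla\kappa_{q_N}$, and obtains it directly from a series.

**Routes through general convergence theorems.** Uniform consistency of empirical moment generating functions is classical [Cso82; Feu89], and [KCH24] gives a recent treatment of their convergence through convex analysis. Theorem 3 can also be deduced from general results in at least three ways:

- Apply the strong law at rational $\eta$. Then invoke the theorems that upgrade convergence of convex functions on a dense set to locally uniform convergence of the functions and, in the differentiable case, their gradients [Roc70, Theorems 10.8 and 25.7].
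- Apply a uniform law of large numbers over a compact parameter set [Jen69] to the normalizer and its gradient.
- Combine almost sure weak convergence of $q_N$ with the uniformity of weak convergence over bounded equicontinuous classes [Rao62].

Each deduction is brief because the cited theorem supplies the uniformity, which is the substance of Theorem 3. The standard proofs of those theorems bring back equicontinuity and a covering or subsequence argument. Appendix A proves the uniformity itself, using only calculus, dominated convergence, and the strong law for bounded real random variables.

**Softmax attention and Taylor expansions.** The gradient $\nabla\kappa_{q_N}$ is a softmax attention map with the anchors as keys and values. Bohbot et al. [Boh+25] prove uniform convergence rates for such maps by chaining, treating the numerator and denominator separately. They allow unbounded sub-Gaussian tokens, and their constant depends on the dimension.

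Expanding an exponential kernel in tensor powers is a standard device [CKS11; KL19]. The closest use we know is by Liberty, Andoni, and Kleiner [LAK26, Section 4], who bound the numerator error of an attention coreset in this way, uniformly over queries. Cross-multiplying to center a ratio estimator is also standard. We claim neither device as new. What we add is their combination: the expansion is applied to the antisymmetric numerator, so that a single mean-zero series controls the whole divergence.

**Future directions.** Our estimates use only that the anchors have norm at most one. Text embeddings for a single semantic context may be much more concentrated than this. It would be useful to know which measure of their spread gives informative error bounds at the temperatures used in practice.

## A Proof of Theorem 3

**Theorem 3** (restated). *For i.i.d. anchors from any distribution $q$ on $\mathbb S^{d-1}$, we have $\Delta_N\to0$ almost surely.*

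*Proof.* Write

$$
r=\frac1\tau,\qquad \eta_a=\frac{\lambda_a}{\tau},\qquad q_N=\frac1N\sum_{i=1}^N\delta_{\gamma_i},\qquad h=\kappa_{q_N}-\kappa_q .
$$

Every distribution $p$ on the unit sphere satisfies

$$
\kappa_p(\eta)\ge-\|\eta\|,\qquad \nabla\kappa_p(\eta)=e^{-\kappa_p(\eta)}\int x\,e^{\eta^\top x}\,p(dx), \tag{A.1}
$$

where bounded support justifies differentiating under the integral.

**Reduce to the gradient.** The softmax probabilities are $\mathbb P_{\Gamma_N}(i\mid\lambda_a)=\frac1N e^{\eta_a^\top\gamma_i-\kappa_{q_N}(\eta_a)}$. Averaging their log-ratio under $\mathbb P_{\Gamma_N}(\cdot\mid\lambda_1)$ and using (A.1) gives

$$
d_{\mathrm{SM},\Gamma_N}(\lambda_1\|\lambda_2)=(\eta_1-\eta_2)^\top\nabla\kappa_{q_N}(\eta_1)-\kappa_{q_N}(\eta_1)+\kappa_{q_N}(\eta_2).
$$

Subtracting $B_{\kappa_q}(\eta_2\|\eta_1)$ leaves $h(\eta_2)-h(\eta_1)-\nabla h(\eta_1)^\top(\eta_2-\eta_1)$. Since $\|\eta_2-\eta_1\|\le2r$, the mean value theorem yields

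$$
\Delta_N\le4r\sup_{\|\eta\|\le r}\|\nabla h(\eta)\|. \tag{A.2}
$$

**Take a common denominator.** By (A.1),

$$
\nabla h(\eta)=e^{-\kappa_{q_N}(\eta)-\kappa_q(\eta)}\iint(x-y)\,e^{\eta^\top(x+y)}\,q_N(dx)\,q(dy), \tag{A.3}
$$

and the prefactor is at most $e^{2r}$ when $\|\eta\|\le r$.

**Expand the exponential.** Let $v^{\otimes k}\in\mathbb R^{d^k}$ be the vector of all products $v_{j_1}\cdots v_{j_k}$, with $v^{\otimes0}=1$. Then $(v^\top\eta)^k=(v^{\otimes k})^\top\eta^{\otimes k}$ and $\|v^{\otimes k}\|=\|v\|^k$. The exponential series converges uniformly over unit vectors $x,y$, so the double integral in (A.3) equals $\sum_{k\ge0}C_{N,k}\,\eta^{\otimes k}/k!$, where

$$
C_{N,k}:=\frac1N\sum_{i=1}^N g_k(\gamma_i),\qquad g_k(x):=\int(x-y)\big[(x+y)^{\otimes k}\big]^\top q(dy).
$$

Writing $\|\cdot\|_F$ for the Frobenius norm, we obtain from (A.2) and (A.3)

$$
\Delta_N\le4r\,e^{2r}\sum_{k=0}^\infty\frac{r^k}{k!}\,\|C_{N,k}\|_F. \tag{A.4}
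$$

The integrand defining $g_k$ has norm $\|x-y\|\,\|x+y\|^k\le2^{k+1}$, and it changes sign when $x$ and $y$ are exchanged. Hence

$$
\|g_k(\gamma_i)\|_F\le2^{k+1},\qquad \mathbb E\,g_k(\gamma_i)=0. \tag{A.5}
$$

Apply the strong law of large numbers to each of the countably many entries of $g_0,g_1,\dots$. With probability one, $C_{N,k}\to0$ for all $k$. The $k$th term of the series in (A.4) is at most $2(2r)^k/k!$, which is summable and independent of $N$. By dominated convergence, $\Delta_N\to0$ almost surely. $\square$

## B Proof of Corollary 4

*Proof.* By continuity, the supremum defining $\Delta_N$ may be taken over a countable dense set, so $\Delta_N$ is measurable. Independence and (A.5) give

$$
\big(\mathbb E\|C_{N,k}\|_F\big)^2\le\mathbb E\|C_{N,k}\|_F^2=\frac1N\,\mathbb E\|g_k(\gamma_1)\|_F^2\le\frac{4^{k+1}}{N}.
$$

Taking expectations term by term in the nonnegative series (A.4),

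$$
\mathbb E\,\Delta_N\le\frac{4r\,e^{2r}}{\sqrt N}\sum_{k=0}^\infty\frac{2^{k+1}r^k}{k!}=\frac{8r\,e^{4r}}{\sqrt N}.\qquad\square
$$
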